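\documentclass[10pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\INR}{\mathrm{INR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Treating many weak interferers as noise:\\ capacity bounds for large Gaussian interference channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $K$ user SISO Gaussian interference channel (IC) with constant gains, many users and finite power. We first show that Gaussian signaling with optimized covariances, together with treating interference as noise, achieves the capacity region to within $5\max_i[\sum_j\INR_{ij}^2\cdot\log(1+\sum_j\INR_{ij})]^{1/4}$ nats per user. This gap can vanish even when the total interference grows without bound. Next, we show that for i.i.d.\ Rayleigh gains which are constant in time, the sum capacity at any fixed power is $O(K^{10/11}\log K)$ with high probability. Finally, we perturb the cross gains $\sqrt a$ of the symmetric IC by independent complex Gaussian errors of variance $\sigma^2\le1$, known to all terminals. If $a$ and the power are fixed and $1/\sqrt a$ is not an integer, the capacity per user tends to zero exactly when $K\sigma^2\to\infty$. In the range $K^{-1}\ll\sigma^2\ll K^{-8/9}/\log K$, the sum capacity is asymptotic to $\min_{b\in\mathbb Z}(1-b\sqrt a)^2/\sigma^2$ nats. All upper bounds hold for arbitrary codes of arbitrary length.
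\end{abstract}

\section{Introduction}
A receiver in a large wireless network hears many transmitters other than its own. The simplest thing it can do is to treat interference as noise (IAN). It can also decode interfering point-to-point (p2p) codes~\cite{BET}, or parts of the interfering messages, as in the Han--Kobayashi scheme~\cite{HK} and its version due to Etkin, Tse and Wang (ETW)~\cite{ETW}. Bae, Lee and Kang~\cite{BLK} computed the rates of these strategies and of TDMA on the $K$ user symmetric IC. For two and three users they found that the simplest ones are competitive at practical signal-to-noise ratio (SNR), and they remarked that the alternative, signal level alignment, would be hard to implement. Their comparison is between particular schemes. It leaves open how much an arbitrary scheme can gain at finite SNR, and whether the gain depends on the exact symmetry of the model.

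The possible gain is large. At fixed power, the strategies in~\cite{BLK} have sum rate $O(\log K)$. Lattice alignment gives a sum rate linear in $K$ on symmetric channels with very strong interference~\cite{SJVJ} and on many channels with integer cross gains~\cite{OE}. For time-varying gains with uniform phases, alignment gives linear growth at every SNR~\cite{NGJV,OT,Jafar}. For generic constant gains, $K/2$ degrees of freedom are achievable~\cite{MGMK}, as they are for time-varying gains~\cite{CJ}, but this concerns the limit of infinite SNR with $K$ fixed.

Much less is known about converses at finite SNR. IAN achieves the sum capacity under the noisy interference conditions of~\cite{SKC,MK,AV}, whose $K$ user versions restrict the total interference power. A recent result for discrete channels with a fixed number of users is~\cite{QFCWD}. Geng et al.~\cite{GNAJ} give a broad condition for approximate optimality of IAN, with a gap of order $\log K$ per user. For the symmetric IC, Ordentlich, Erez and Nazer~\cite{OEN} approximate the capacity outside an outage set, also with a gap that grows with $K$. Nam~\cite{Nam} derives upper bounds for large $K$, and raises the question of how much of the $K/2$ degrees of freedom can be realized at finite SNR.

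This paper gives a converse which becomes sharper as interference is spread over more transmitters, and obtains three results from it.
\begin{enumerate}
\item For every $K$ user Gaussian IC, Gaussian signaling with IAN is within an explicit gap of the whole capacity region (Theorem~\ref{thm:gap}). The gap depends only on the interference-to-noise ratios (INRs). The Gaussian signals may be correlated in time and need not be circularly symmetric.
\item Suppose that the cross gains are constant in time and i.i.d., with a density bounded below near the origin, and that the direct gains are bounded or Rayleigh. Then the capacity per user at fixed power decays polynomially in $K$ (Theorem~\ref{thm:random}). To our knowledge, no polynomial bound was known for such channels.
\item For the symmetric IC with Gaussian gain mismatch of variance $\sigma^2\le1$, linear growth is lost when $\sigma\sqrt K\to\infty$. Just beyond this threshold we find the sum capacity to first order. At the threshold, under an explicit condition on the parameters, the rate loss which compute-and-forward~\cite{NG} incurs for non-integer gains is exactly the loss in capacity (Theorems~\ref{thm:upper} and~\ref{thm:law}).
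\end{enumerate}

The difficulty is that a sum of many codewords need not behave like Gaussian noise. The block length tends to infinity before $K$ does, and the codebooks may be designed jointly. Our main tool is an entropic central limit theorem whose error per dimension does not depend on the dimension. It applies after each summand is conditioned on a noisy observation of itself, at a randomly chosen SNR. This way of regularizing a distribution comes from stochastic localization~\cite{Eldan,EM}. Fisher information proofs of the central limit theorem appear in~\cite{JB}, and high-dimensional bounds based on localization in~\cite{EMZ}. Entropy inequalities for sums were applied to the IC in~\cite{EO,WSV}.

Section~\ref{sec:weak} proves the central limit theorem and the gap result. Random gains are treated in Section~\ref{sec:random}, and the mismatched symmetric IC in Section~\ref{sec:sym}. Section~\ref{sec:con} lists what remains open.

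\section{$K$ user SISO Gaussian IC with weak interferers}
\label{sec:weak}
\subsection{Channel model and achievable region of IAN}
The channel is
\begin{equation}
Y_i=\sum_{j=1}^K h_{ij}X_j+Z_i,\qquad i=1,\dots,K,
\end{equation}
with $Z_i\sim\mathcal{CN}(0,1)$. The gains $h_{ij}\in\mathbb C$ are constant and known to all terminals. Messages are independent, and every codeword of length $n$ has energy at most $nP$. We put $\INR_{ij}=|h_{ij}|^2P$ for $j\ne i$ and $\INR_{ii}=0$. The sum capacity is denoted by $C_{sum}$. Logarithms are natural.

We identify $\mathbb C^n$ with $\mathbb R^N$, where $N=2n$, and multiply all signals by $\sqrt2$. The noise then has covariance $I$, and $\|X_j\|^2\le NP$. A number $h\in\mathbb C$ acts on $\mathbb R^N$ as a real matrix with $hh^T=|h|^2I$, and we write $h[C]=hCh^T$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For $C,\Sigma\succeq0$ define
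\begin{equation}
\Phi(C,\Sigma)=\frac1N\log\frac{\det(I+\Sigma+C)}{\det(I+\Sigma)}.
\end{equation}
Let $\mathcal R_{IAN}$ be the closure of the set of nonnegative rate tuples which satisfy
\begin{equation}
R_i\le\Phi\Big(h_{ii}[C_i],\sum_{j\ne i}h_{ij}[C_j]\Big),\qquad i=1,\dots,K,
\end{equation}
for some $n$ and some real covariance matrices $C_j$ with $\tr C_j\le NP$. These rates are achieved by Gaussian codebooks and IAN receivers, without message splitting. The region is convex, since block diagonal covariances implement time sharing. It also includes the asymmetric complex signaling of~\cite{CJW}.

\subsection{Gaussian approximation of the total interference}
Let $T_1,\dots,T_L$ be independent bounded random vectors of any dimensions. Let
\begin{equation}
U_l=B_lT_l\in\mathbb R^N,\qquad B_lB_l^T=\eta_l^2I,
\end{equation}
for deterministic matrices $B_l$. For $\lambda\ge1$, a genie supplies $V_l=\sqrt\lambda\,T_l+G_l$. Here and below, the vectors $G$ and $Z$ are standard Gaussian and independent of each other and of the inputs, unless stated otherwise. Put $\mathbf V=(V_1,\dots,V_L)$ and
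\begin{equation}
M_l(\lambda)=\E\Cov(U_l|V_l),\quad \Sigma(\lambda)=\sum_lM_l(\lambda),\quad
\Lambda=\log\det(I+\Sigma(1)),\quad H=\sum_l\eta_l^4 .
\end{equation}
Each $M_l(\lambda)$ is smooth and nonincreasing in $\lambda$. The conditional distance of the noisy sum from a Gaussian vector is measured by
\begin{equation}
\Theta(\lambda)=\frac12\log\det\big(2\pi e(I+\Sigma(\lambda))\big)-h\Big(\sum_lU_l+Z\,\Big|\,\mathbf V\Big).
\end{equation}

\begin{lemma}
\label{lem:clt}
We have $\int_1^2\Theta(\lambda)\,d\lambda\le\frac32\sqrt{N\Lambda H}$.
\end{lemma}
\begin{proof}
Terms with $\eta_l=0$ may be dropped. Fix $\lambda\in[1,2]$ and $t\ge1$, and write $M_l,\Sigma$ for their values at $\lambda$. Let $Z_t\sim\mathcal N(0,tI)$ be independent noise, and define
\[
\tilde U_l=U_l-\E[U_l|V_l],\qquad W=\sum_l\tilde U_l+Z_t,\qquad \mathcal F=\sigma(W,\mathbf V),
\]
\[
\xi=\E[Z_t|\mathcal F]/t,\qquad J=\E\,\xi\xi^T,\qquad A=(tI+\Sigma)^{-1}.
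\]
The matrix $J$ is the conditional Fisher information of $W$ given $\mathbf V$. The difference $\frac12\log\det(2\pi e(tI+\Sigma))-h(W|\mathbf V)$ lies between $0$ and $\frac12\log\det(I+\Sigma/t)$, so it vanishes as $t\to\infty$. De Bruijn's identity therefore gives
\begin{equation}
\label{eq:debruijn}
\Theta(\lambda)=\frac12\int_1^\infty(\tr J-\tr A)\,dt .
\end{equation}
Since $\E W\xi^T=I$ and $\E Z_t\xi^T=tJ$, we have $\tr A=t\tr(AJ)+\sum_l\E\,\xi^TA\tilde U_l$. By the definition of $A$, we also have $\tr J=t\tr(AJ)+\sum_l\tr(AM_lJ)$. Hence
\begin{equation}
\label{eq:identity}
\tr J-\tr A=\sum_l\big(\tr(AM_lJ)-\E\,\xi^TA\tilde U_l\big).
\end{equation}

\emph{1) A comparison score.} Fix $l$. The vector
\[
Q=U_l-B_lV_l/\sqrt\lambda=-B_lG_l/\sqrt\lambda
\]
has distribution $\mathcal N(0,\eta_l^2I/\lambda)$, whatever the law of $T_l$, and $\tilde U_l=Q-\E[Q|V_l]$. Thus
\begin{equation}
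\label{eq:Q}
\E\,\tilde U_lQ^T=M_l\preceq\eta_l^2I .
\end{equation}
Let $R=\sum_{k\ne l}\tilde U_k$ and $\mathbf V'=(V_k)_{k\ne l}$. Let $J_l(u)$ be the covariance of $\E[Z_u|R+Z_u,\mathbf V']/u$. Put $Z'=Z_t+Q$ and $t'=t+\eta_l^2/\lambda$, and define
\[
\xi_0=\E[Z_t|R+Z',\mathbf V']/t=\E[Z'|R+Z',\mathbf V']/t' .
\]
Its covariance is $J_0=J_l(t')$. Since $R+Z'=W+\E[Q|V_l]$,
\[
\sigma(R+Z',\mathbf V')\subseteq\mathcal F\subseteq\sigma(R+Z_t,\mathbf V',T_l,G_l).
\]
It follows that $J_0\preceq J\preceq J_l(t)\preceq I/t$. Set $\Delta_l=\E\|\xi-\xi_0\|^2=\tr(J-J_0)$. Then $\Delta_l\le\tr J_l(t)-\tr J_l(t+\eta_l^2/\lambda)$, and the integral of this bound telescopes:
\begin{equation}
\label{eq:Delta}
\int_1^\infty\Delta_l\,dt\le\int_1^{1+\eta_l^2/\lambda}\tr J_l(u)\,du\le N\eta_l^2 .
\end{equation}

\emph{2) One term of \eqref{eq:identity}.} By \eqref{eq:Q}, the $l$th term equals
\begin{equation}
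\label{eq:three}
\tr\big(AM_l(J-J_0)\big)-\E(\xi_0-J_0Q)^TA\tilde U_l-\E(\xi-\xi_0)^TA\tilde U_l .
\end{equation}
Define $\alpha_l^2=\E\|A\tilde U_l\|^2$ and $\beta_l^2=\E\|A\,\E[\tilde U_l|\mathcal F]\|^2$. We have $\|AM_l\|_F\le\eta_l\alpha_l$ and $\|J-J_0\|_F^2\le\Delta_l/t$. Hence the first term of \eqref{eq:three} has absolute value at most $\eta_l\alpha_l\sqrt{\Delta_l/t}$. The third has absolute value at most $\beta_l\sqrt{\Delta_l}$, because $\xi-\xi_0$ is $\mathcal F$-measurable.

For the second term, let $f(Z')=\E[\xi_0|Z']$. The variables $(R,\mathbf V')$, $Z_t$ and $(T_l,G_l)$ are independent, so $\E[\xi_0|T_l,G_l]=\E[f(Z')|Q]$. Expand $f$ in Hermite polynomials of $Z'$. Its constant part is zero. Its linear part is $J_0Z'$, since $\E\,\xi_0Z'^T=t'J_0$, and $\E[J_0Z'|Q]=J_0Q$. Conditioning on $Q$ keeps different degrees orthogonal and multiplies the $L^2$ norm of the part of degree $k$ by $r^k$, where $r^2=\eta_l^2/(\lambda t')\le\eta_l^2/t$. Therefore
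\[
\E\big\|\E[f(Z')|Q]-J_0Q\big\|^2\le r^4\,\E\|\xi_0\|^2\le\eta_l^4N/t^3 .
\]
As $\tilde U_l$ is a function of $(T_l,G_l)$, the second term has absolute value at most $\eta_l^2\alpha_l\sqrt{N/t^3}$. We conclude that
\begin{equation}
\label{eq:sum3}
\tr J-\tr A\le\sum_l\eta_l\alpha_l\sqrt{\Delta_l/t}+\sum_l\eta_l^2\alpha_l\sqrt{N/t^3}+\sum_l\beta_l\sqrt{\Delta_l}.
\end{equation}

\emph{3) Summation.} From $A^2\preceq A/t$ and $x/(1+x)\le\log(1+x)$,
\begin{equation}
\label{eq:alpha}
\sum_l\alpha_l^2\le\tr(A\Sigma)/t\le\Lambda/t .
\end{equation}
To bound $\beta_l$, reveal all $T_k$ with $k\ne l$ in addition to $\mathcal F$. What is then observed about $T_l$ is $(V_l,U_l+Z_t)$. This is a Gaussian observation with precision matrix $\lambda I+B_l^TB_l/t\preceq(\lambda+\eta_l^2/t)I$. Hence $\E\Cov(U_l|\mathcal F)\succeq M_l(\lambda+\eta_l^2/t)$, and so
\[
\Cov\big(\E[\tilde U_l|\mathcal F]\big)\preceq M_l(\lambda)-M_l(\lambda+\eta_l^2/t).
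\]
Let $\varphi_l(u)=-\tr\big((tI+\Sigma(u))^{-1}M_l'(u)\big)\ge0$. For $u\ge\lambda$ we have $A^2\preceq(tI+\Sigma(u))^{-1}/t$. Thus $\beta_l^2\le t^{-1}\int_\lambda^{\lambda+\eta_l^2/t}\varphi_l(u)\,du$. Since $\sum_l\varphi_l(u)=-\frac{d}{du}\log\det(I+\Sigma(u)/t)$, exchanging the integrals gives
\begin{equation}
\label{eq:beta}
\int_1^2\sum_l\frac{\beta_l^2}{\eta_l^2}\,d\lambda\le\frac1{t^2}\int_1^\infty\sum_l\varphi_l(u)\,du\le\frac{\Lambda}{t^2}.
\end{equation}

Now integrate \eqref{eq:sum3} over $\lambda\in[1,2]$ and $t\ge1$. By \eqref{eq:Delta}, the integral of $\sum_l\eta_l^2\Delta_l$ is at most $NH$. By \eqref{eq:alpha} and \eqref{eq:beta}, the integrals of $\sum_l\alpha_l^2/t$ and $\sum_l\beta_l^2/\eta_l^2$ are at most $\Lambda$. The Cauchy--Schwarz inequality bounds the integrals of the first and third sums by $\sqrt{N\Lambda H}$ each. The second sum is at most $\sqrt{N\Lambda H}/t^2$ by \eqref{eq:alpha}, so its integral obeys the same bound. The claim follows from \eqref{eq:debruijn}.
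\end{proof}

\subsection{Gap between IAN and the capacity region}
The genie may remove a large part of an interferer's power. That part carries little information, so it can also be removed from the interferer's own link at small cost. For $\delta>0$ and an input $X$ with $\|X\|^2\le NP$, define
\begin{equation}
\label{eq:C}
V=\sqrt{\lambda\delta/P}\,X+G,\qquad C(\lambda)=\E\Cov(X|V).
\end{equation}
For $\lambda\ge1$ these matrices satisfy
\begin{equation}
\label{eq:Cbounds}
0\preceq C(\lambda)\preceq(P/\delta)I,\qquad \tr C(\lambda)\le NP .
\end{equation}

\begin{lemma}
\label{lem:genie}
In the setting of Lemma~\ref{lem:clt}, let $X$ be independent of $T_1,\dots,T_L$, and let $Y=h_0X+\sum_lU_l+Z$ with $h_0\in\mathbb C$. Then
\begin{equation}
\frac1nI(X;Y)\le\int_1^2\Phi\big(h_0[C(\lambda)],\Sigma(\lambda)\big)\,d\lambda+2\delta+3\sqrt{\Lambda H/N}.
\end{equation}
\end{lemma}
\begin{proof}
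Since $\mathbf V$ is independent of $(X,V)$,
\[
I(X;Y)\le I(X;V)+h(Y|V,\mathbf V)-h\Big(\sum_lU_l+Z\,\Big|\,\mathbf V\Big).
\]
The first term is at most $n\log(1+\lambda\delta)\le2n\delta$. The second is at most the entropy of a Gaussian vector with covariance $I+\Sigma(\lambda)+h_0[C(\lambda)]$. Hence $I(X;Y)\le2n\delta+n\Phi(h_0[C(\lambda)],\Sigma(\lambda))+\Theta(\lambda)$. Average over $\lambda$ and apply Lemma~\ref{lem:clt}.
\end{proof}

\begin{theorem}
\label{thm:gap}
For any $K$, $P$ and channel gains, let
\begin{equation}
\gamma=\max_i\Big[\Big(\sum_j\INR_{ij}^2\Big)\log\Big(1+\sum_j\INR_{ij}\Big)\Big]^{1/4}.
\end{equation}
If $(R_1,\dots,R_K)$ is in the capacity region, then $\big((R_1-5\gamma)^+,\dots,(R_K-5\gamma)^+\big)\in\mathcal R_{IAN}$.
\end{theorem}
\begin{proof}
We may assume $\gamma>0$, as otherwise there is no interference. Given a code of length $n$, define $C_j(\lambda)$ from $X_j$ by \eqref{eq:C}. At receiver $i$, use Lemma~\ref{lem:genie} with $T_j=\sqrt{\delta/P}\,X_j$ and $B_j=\sqrt{P/\delta}\,h_{ij}$ for $j\ne i$. Then $\eta_j^2=\INR_{ij}/\delta$, $M_j=h_{ij}[C_j]$ and $\Lambda\le N\log(1+\sum_j\INR_{ij})$. Thus, for every $\delta>0$,
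\begin{equation}
\label{eq:outer}
\frac1nI(X_i;Y_i)\le\int_1^2\Phi\Big(h_{ii}[C_i(\lambda)],\sum_{j\ne i}h_{ij}[C_j(\lambda)]\Big)d\lambda+2\delta+\frac{3\gamma^2}{\delta}.
\end{equation}
The matrices $C_j(\lambda)$ are the same at all receivers. Since $\mathcal R_{IAN}$ is closed and convex, the $K$ integrals form a point of $\mathcal R_{IAN}$. Take $\delta=\gamma$, apply Fano's inequality and let $n\to\infty$.
\end{proof}

As an example, let the total INR at each receiver be shared equally by the other $K-1$ users. If the total is fixed, the gap is $O(K^{-1/4})$, uniformly in the direct gains. The gap still vanishes if the total is $o(\sqrt{K/\log K})$. In such networks, message splitting, interference decoding and structured codes together add only a vanishing rate per user.

\section{$K$ user SISO Gaussian IC with random gains}
\label{sec:random}
The covariances in \eqref{eq:outer} could still be chosen to align interference in subspaces. The next lemma rules this out when the squared gains are well mixed. Its proof is the usual spectral argument behind the expander mixing lemma~\cite{HLW}, applied to matrix-valued vectors. For a complex $K\times K$ matrix $E=(e_{ij})$ with zero diagonal and for $v\ge0$, put
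\begin{equation}
\Gamma(E,v)=\big\|(|e_{ij}|^2-v)_{i,j}\big\|+2\big\|(e_{ij}^2)_{i,j}\big\| .
\end{equation}

\begin{lemma}
\label{lem:mix}
Let $C_1,\dots,C_K$ satisfy \eqref{eq:Cbounds}, and let $d_i\in\mathbb C$ satisfy $|d_i|^2\le D$. Suppose that $\Sigma_i,F_i\succeq0$ and $\Sigma_i\succeq\sum_je_{ij}[C_j]-F_i$ for every $i$. Then
\begin{equation}
\frac1K\sum_i\Phi(d_i[C_i],\Sigma_i)\le\log\Big(1+\frac{DP}{1+KvP}\Big)+\frac{P\,\Gamma(E,v)}{\sqrt\delta}+\frac1{KN}\sum_i\tr F_i .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathsf i$ be the real matrix of multiplication by $\sqrt{-1}$. Put $C^\circ=(C+\mathsf i[C])/2$, which commutes with $\mathsf i$, and $\bar C=\frac1K\sum_jC_j^\circ$. For $z\in\mathbb C$,
\[
z[C]=|z|^2C^\circ+\mathrm{Re}(z^2)\,\frac{C-\mathsf i[C]}2+\mathrm{Im}(z^2)\,\frac{\mathsf iC+C\mathsf i^T}2 .
\]
Each of the three matrices on the right has Frobenius norm at most $\|C\|_F$. Hence $\Xi_i=\sum_je_{ij}[C_j]-Kv\bar C$ satisfies
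\[
\sum_i\|\Xi_i\|_F^2\le\Gamma(E,v)^2\sum_j\|C_j\|_F^2\le\Gamma(E,v)^2KNP^2/\delta .
\]
By the Cauchy--Schwarz inequality, $\frac1{KN}\sum_i\tr|\Xi_i|\le P\,\Gamma(E,v)/\sqrt\delta$.

The gradient of $N\Phi(C,\Sigma)$ in $\Sigma$ lies between $-I$ and $0$. Since $\Sigma_i+F_i+|\Xi_i|\succeq Kv\bar C$,
\[
\Phi(d_i[C_i],\Sigma_i)\le\Phi(d_i[C_i],Kv\bar C)+(\tr F_i+\tr|\Xi_i|)/N .
\]
The first term on the right is concave in $C_i$ and does not change when $C_i$ is replaced by $\mathsf i[C_i]$. It is therefore at most $\Phi(DC_i^\circ,Kv\bar C)$, and its average over $i$ is at most $\Phi(D\bar C,Kv\bar C)$. This last quantity is the mean of the increasing concave function $\log(1+Dx/(1+Kvx))$ over the eigenvalues $x$ of $\bar C$. These eigenvalues have mean at most $P$.
\end{proof}

In a network with i.i.d.\ gains most links are not weak. However, each receiver has many weak links, and these alone limit its rate.

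\begin{theorem}
\label{thm:random}
Let the cross gains be i.i.d.\ with a density which is at least $f_0>0$ on a disc $\{|z|\le r_0\}$, $r_0>0$. There are constants $c$ and $K_0$, depending only on $f_0$ and $r_0$, with the following property. If $K\ge K_0$ and $1\le P\le K^{1/4}$, then with probability at least $1-1/K$,
\begin{equation}
C_{sum}\le c\Big(\max_i|h_{ii}|^2+\sqrt{\log K}\Big)K^{10/11}P^{4/11}
\end{equation}
for every choice of the direct gains.
\end{theorem}
\begin{proof}
Put $\delta=(P^4/K)^{1/11}\le1$ and $\rho=(K\delta)^{-1/2}$. Then
\begin{equation}
\label{eq:par}
K\rho^2=1/\delta,\qquad K\rho^3P^2=\delta^4,\qquad K^{-1/2}\le\rho\le K^{-5/11}.
\end{equation}
Let $f$ be the density, and take $K$ large enough that $\rho\le r_0^2$. Keep each cross link with $|h_{ij}|^2\le\rho$ independently with probability $f_0/f(h_{ij})$, and set all other cross gains to zero. This cannot reduce capacity, because a receiver can simulate the removed interferers.

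The new cross gains $e_{ij}$ are i.i.d. With probability $q=\pi f_0\rho$ such a gain is uniform on the disc $\{|z|^2\le\rho\}$, and otherwise it is zero. Thus $\E e_{ij}^2=0$ and $\E|e_{ij}|^2=v$, where $v=q\rho/2$. Put $e_{ii}=0$.

We use the matrix Bernstein inequality~\cite{Tropp} in the following form. If a $K\times K$ matrix has independent centered entries of modulus at most $\rho$ and variance at most $q\rho^2$, then its norm exceeds $u$ with probability at most $2K\exp(-u^2/(2Kq\rho^2+2\rho u/3))$. Note that $Kq\ge\pi f_0\sqrt K$, and that the diagonal contributes at most $v$ to $\Gamma(E,v)$. Together with the Chernoff bound, this shows the following for large $K$. With probability at least $1-1/K$, every row of $E$ has at most $2Kq$ nonzero entries and $\Gamma(E,v)=O(\rho\sqrt{Kq\log K})$.

On this event, \eqref{eq:par} gives for the new channel
\[
\gamma^2=O\big(\delta^2\sqrt{\log K}\big),\qquad \frac{P\,\Gamma(E,v)}{\sqrt\delta}=O\big(\delta^{3/2}\sqrt{\log K}\big),\qquad \frac1{Kv}=\frac{2\delta}{\pi f_0}.
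\]
Average \eqref{eq:outer} over $i$, and apply Lemma~\ref{lem:mix} for each $\lambda$ with $F_i=0$ and $D=\max_i|h_{ii}|^2$. Fano's inequality yields $C_{sum}/K=O\big((D+\sqrt{\log K})\delta\big)$.
\end{proof}

For Rayleigh direct gains, $\max_i|h_{ii}|^2\le2\log K$ with probability at least $1-1/K$. Since $C_{sum}$ is nondecreasing in $P$, we obtain the following.

\begin{corollary}
If all gains are i.i.d.\ $\mathcal{CN}(0,1)$ and $P>0$ is fixed, then $C_{sum}=O(K^{10/11}\log K)$ with probability tending to one.
\end{corollary}

If the same gains were redrawn at every channel use, each user could achieve $\frac12\E\log(1+2|h_{ii}|^2P)$ for every $K$~\cite{NGJV}. At fixed power, the constant channel therefore falls short of the time-varying one by a power of $K$, whichever codes are used.

\section{$K$ user SISO Gaussian symmetric IC with gain mismatch}
\label{sec:sym}
We now return to the symmetric IC of~\cite{BLK} and perturb its cross gains:
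\begin{equation}
Y_i=X_i+\sum_{j\ne i}(\sqrt a+e_{ij})X_j+Z_i .
\end{equation}
The $e_{ij}$, $i\ne j$, are i.i.d.\ $\mathcal{CN}(0,\sigma^2)$, constant in time and known to all terminals. We put $e_{ii}=0$ and $E=(e_{ij})$. The numbers $a,P>0$ are fixed, and constants in this section may depend on them. Let $b\ge0$ be an integer nearest to $1/\sqrt a$, and put
\begin{equation}
d=1-b\sqrt a,\qquad\text{so that}\qquad d^2=\min_{k\in\mathbb Z}(1-k\sqrt a)^2 .
\end{equation}
The received signal can be written as
\begin{equation}
\label{eq:split}
Y_i=\sqrt a\Big(bX_i+\sum_{j\ne i}X_j\Big)+dX_i+\sum_je_{ij}X_j+Z_i .
\end{equation}
A lattice receiver removes the first term and treats the mismatch as noise. This suggests the rate $\log(1+d^2P/(1+K\sigma^2P))$.

\subsection{Upper bound on the sum capacity}
Transmitters which know $E$ might try to compensate for it. Indeed, they can equalize the gains at any one receiver by scaling their signals. The next theorem shows that, for small $\sigma$ and large $K$, such measures add only a vanishing rate per user.

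\begin{theorem}
\label{thm:upper}
There is a constant $c=c(a,P)$ such that, for all $K\ge1$ and $0\le\sigma\le1$,
\begin{equation}
\frac{\E\,C_{sum}}K\le\log\Big(1+\frac{d^2P}{1+K\sigma^2P}\Big)+c\,\omega\log\frac2\omega,\qquad \omega=\max\{K^{-1/9},\sigma^{1/4}\}.
\end{equation}
\end{theorem}
\begin{proof}
First suppose that $\sigma^2\le K^{-8/9}$, so that $K=\omega^{-9}$ and $\sigma^2\le\omega^8$. Since always $C_{sum}\le K\log(1+P)$, we may assume that $K$ is large. Let $m=\lceil\omega^{-3}\rceil$. Divide the users into at most $\omega^{-6}$ groups with sizes between $m$ and $2m$, and let $S(i)$ be the group of user $i$.

With probability $1-O(\omega)$ we have
\begin{equation}
\label{eq:event}
\max_{i,S}\sum_{j\in S}|e_{ij}|^2\le4m\sigma^2=O(\omega^5),\qquad
\|E\|^2=O(K\sigma^2)=O(1/\omega),\qquad
\Gamma(E,\sigma^2)\le\sigma^2K^{7/10}\le\omega^{3/2}.
\end{equation}
The first two bounds are standard Gaussian tail estimates~\cite{Vershynin}. For the third, a $K\times K$ matrix with independent centered entries of bounded fourth moment has expected norm $O(\sqrt K)$~\cite{Latala}. Markov's inequality then gives failure probability $O(K^{-1/5})$. It suffices to bound $C_{sum}$ when \eqref{eq:event} holds. Fix such an $E$ and a code of length $n$.

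\emph{1) Removing the integer part of the direct gain.} Suppose $b\ge1$. For each $i$, choose uniformly at random $b$ disjoint subsets $S_1,\dots,S_b$ of $S(i)\setminus\{i\}$, each of size $k=\lfloor(m-1)/b\rfloor$. Split $Z_i$ into independent Gaussian parts: $Z^{(0)}$ of variance $1-\omega$, and $Z^{(r)},\hat Z^{(r)}$ of variance $\omega/(2b)$ for $r=1,\dots,b$. Define
\begin{align*}
Y_i^{(0)}&=dX_i+\sum_{j\notin S(i)}(\sqrt a+e_{ij})X_j+Z^{(0)},\\
Y_i^{(r)}&=\sqrt a\Big(X_i+\sum_{j\in S_r}X_j\Big)+Z^{(r)},\qquad
\hat Y_i^{(r)}=\sum_{j\in S_r}e_{ij}X_j+\hat Z^{(r)}.
\end{align*}
Their sum is $Y_i$, apart from the independent signals of the unused members of $S(i)$. Given $X_i$, the vector $Y_i^{(0)}$ and the $b$ pairs $(Y_i^{(r)},\hat Y_i^{(r)})$ are independent. Hence, for every choice of the subsets,
\[
I(X_i;Y_i)\le I(X_i;Y_i^{(0)})+\sum_{r=1}^b\Big(I(X_i;Y_i^{(r)})+h(\hat Y_i^{(r)})-h(\hat Z^{(r)})\Big).
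\]
By \eqref{eq:event} and the Gaussian entropy bound, each entropy difference is $O(n\omega^4)$. For any set $S'$ of $k+1$ users, independence of the inputs gives
\[
\sum_{i\in S'}I\Big(X_i;\sqrt a\sum_{j\in S'}X_j+Z^{(r)}\Big)\le n\log\Big(1+\frac{2b(k+1)aP}{\omega}\Big).
\]
If $i$ is uniform in its group, then given the set $\{i\}\cup S_r$ it is uniform in that set. So the average of $I(X_i;Y_i^{(r)})$ is $O(n\omega^3\log(1/\omega))$, and
\begin{equation}
\label{eq:step1}
\frac1{Kn}\sum_iI(X_i;Y_i)\le\frac1{Kn}\sum_iI(X_i;Y_i^{(0)})+O(\omega).
\end{equation}
For $b=0$, \eqref{eq:step1} holds by data processing. From now on we divide the inputs and $Y_i^{(0)}$ by $\sqrt{1-\omega}$. The noise then has unit variance, and the power is $P'=P/(1-\omega)$.

\emph{2) Turning each group into a weak interferer.} Put $\delta=\omega$, $s=\delta/P'$ and $\tau=\omega^2$. For each group $S$ define
\[
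T_S=\Big((\sqrt s\,X_j)_{j\in S},\ \frac{\sqrt a}{\tau}\sum_{j\in S}X_j\Big),\qquad
B_{iS}=\Big((e_{ij}/\sqrt s)_{j\in S},\ \tau I\Big).
\]
Then $B_{iS}T_S=\sum_{j\in S}(\sqrt a+e_{ij})X_j$. Moreover $B_{iS}B_{iS}^T=\eta_{iS}^2I$, with
\[
\eta_{iS}^2=\tau^2+s^{-1}\sum_{j\in S}|e_{ij}|^2=O(\omega^4).
\]
Apply Lemma~\ref{lem:genie} to $Y_i^{(0)}$, using the groups $S\ne S(i)$. Here $H=O(\omega^2)$, and $\Lambda/N\le\log(1+\sum_S\eta_{iS}^2)=O(\log(1/\omega))$ by \eqref{eq:Q}. We obtain
\begin{equation}
\label{eq:step2}
\frac1nI(X_i;Y_i^{(0)})\le\int_1^2\Phi\big(d^2C_i(\lambda),\Sigma_i(\lambda)\big)d\lambda+O\big(\omega\log(1/\omega)\big),
\end{equation}
where $C_i(\lambda)$ is defined by \eqref{eq:C} with $P'$ in place of $P$, and $\Sigma_i(\lambda)=\sum_{S\ne S(i)}\E\Cov(B_{iS}T_S|V_S)$.

\emph{3) The genie leaves most of the mismatch in place.} The observation $V_S$ has two parts. The part $V_S'(\lambda)$ consists of the individual observations \eqref{eq:C}, and the part $V_S''(\lambda)$ is a noisy group sum. Let $X_S=(X_j)_{j\in S}$. Its error covariance given $V_S'(\lambda)$ alone is $\mathbf C_S=\mathrm{diag}(C_j(\lambda))_{j\in S}$. Let $\varepsilon=X_S-\E[X_S|V_S]$, so that $\Cov(\varepsilon)\preceq\mathbf C_S$.

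For $\lambda\le2$, replacing $V_S''(\lambda)$ by $V_S''(2)$ can only reduce the error covariance. The I-MMSE relation~\cite{GSV}, applied with and without conditioning on $V_S''(2)$, therefore gives
\[
\frac s2\int_1^2\tr\big(\mathbf C_S-\Cov(\varepsilon)\big)d\lambda\le I\big(V_S'(2);V_S''(2)\big)\le I\big(X_S;V_S''(2)\big)\le\frac N2\log\Big(1+\frac{4maP'}{\tau^2}\Big).
\]
Let $u=\sum_{j\in S}\varepsilon_j\in\mathbb R^N$, and let $\varepsilon'$ be the residual of the linear regression of $\varepsilon$ on $u$. The matrix $\Cov(\varepsilon)-\Cov(\varepsilon')$ is positive semidefinite, has rank at most $N$ and has norm at most $1/s$. Thus $\mathbf F_S=\mathbf C_S-\Cov(\varepsilon')\succeq0$ satisfies
\begin{equation}
\label{eq:defect}
\int_1^2\tr\mathbf F_S\,d\lambda=O\big(N\omega^{-1}\log(1/\omega)\big).
\end{equation}

Let $E_{iS}$ be the block row $(e_{ij})_{j\in S}$. The error in estimating $B_{iS}T_S$ is $\sqrt a\,u+E_{iS}\varepsilon$. This equals $E_{iS}\varepsilon'$ plus a linear function of $u$, and these two terms are uncorrelated. Hence
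\[
\E\Cov(B_{iS}T_S|V_S)\succeq\sum_{j\in S}e_{ij}[C_j]-E_{iS}\mathbf F_SE_{iS}^T .
\]
Summing over $S\ne S(i)$, we get $\Sigma_i\succeq\sum_je_{ij}[C_j]-F_i$ with
\[
F_i=\sum_{j\in S(i)}e_{ij}[C_j]+\sum_SE_{iS}\mathbf F_SE_{iS}^T .
\]
The matrix $\mathbf F_S$ does not depend on the receiver, so $\sum_i\tr(E_{iS}\mathbf F_SE_{iS}^T)\le\|E\|^2\tr\mathbf F_S$. By \eqref{eq:event} and \eqref{eq:defect},
\[
\frac1{KN}\int_1^2\sum_i\tr F_i\,d\lambda=O(\omega^5)+O\big(\omega^9\cdot\omega^{-1}\cdot\omega^{-6}\cdot\omega^{-1}\log(1/\omega)\big)=O\big(\omega\log(1/\omega)\big).
\]

Now apply Lemma~\ref{lem:mix} for each $\lambda$, with $v=\sigma^2$, $D=d^2$ and power $P'$. The term containing $\Gamma$ is $O(\omega)$. Replacing $P'$ by $P$ in the main term changes it by at most $-\log(1-\omega)=O(\omega)$. With \eqref{eq:step1}, \eqref{eq:step2} and Fano's inequality, this proves the theorem for $\sigma^2\le K^{-8/9}$.

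\emph{4) Larger mismatch.} If $\sigma^2>K^{-8/9}$, put $K'=\lfloor\sigma^{-9/4}\rfloor<K$. Divide the users into subnetworks with sizes between $K'/2$ and $K'$. The sum capacity is at most the total of their sum capacities. A subnetwork of size $\ell$ satisfies $\sigma^2\le\ell^{-8/9}$. By the case already proved, its expected capacity per user is at most
\[
\frac{d^2}{\ell\sigma^2}+O\big(\ell^{-1/9}\log(2\ell)\big)=O\big(\sigma^{1/4}\log(2/\sigma)\big).\qedhere
\]
\end{proof}

\subsection{Achievable rates and the sum capacity}
We match Theorem~\ref{thm:upper} with two schemes. The first is on-off keying, familiar from capacity per unit cost~\cite{Verdu}, followed by a modulo operation at the receiver.

The second is successive compute-and-forward~\cite{NCNC}, applied to real and imaginary parts. We need the following case of that result. Suppose that all users employ a common nested lattice code of rate $R$ and power $P$. A receiver with gain vector $\mathbf h$ can decode the combinations with linearly independent integer coefficient vectors $\mathbf a_1$ and then $\mathbf a_2$ if $R<\log(P/\nu_k)$ for $k=1,2$, where
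\begin{equation}
\label{eq:cf}
\nu_1=\alpha_1^2+P\|\alpha_1\mathbf h-\mathbf a_1\|^2,\qquad
\nu_2=\alpha_2^2+P\|\alpha_2\mathbf h+\beta\mathbf a_1-\mathbf a_2\|^2
\end{equation}
for some real $\alpha_1,\alpha_2,\beta$. This holds simultaneously at any finite number of receivers.

\begin{theorem}
\label{thm:law}
Fix $a,P>0$ such that $1/\sqrt a$ is not an integer. Let $K\to\infty$ and $\sigma=\sigma_K\in[0,1]$. The following limits hold in probability.
\begin{enumerate}
\item If $K\sigma^2\to\infty$ and $\sigma^2K^{8/9}\log K\to0$, then $\sigma^2C_{sum}\to d^2$.
\item If $K\sigma^2\to\kappa\in(0,\infty)$ and $aP(1+\kappa P)\ge(1+\kappa P+d^2P)^2$, then
\[
\frac{C_{sum}}K\to\log\Big(1+\frac{d^2P}{1+\kappa P}\Big).
\]
\item $C_{sum}/K\to0$ if and only if $K\sigma^2\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
By assumption $d\ne0$. In parts 1) and 2), Theorem~\ref{thm:upper} gives the required upper bound in expectation. As $C_{sum}\ge0$, a matching lower bound in probability then implies convergence in probability. With probability tending to one we have, uniformly in $i$,
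\[
\sum_j|e_{ij}|^2=(1+o(1))K\sigma^2,\qquad \sum_j(\mathrm{Re}\,e_{ij})^2=(1+o(1))\frac{K\sigma^2}2,\qquad \max_j|e_{ij}|\le2\sigma\sqrt{\log K}.
\]
We work on this event, and use the original scalar normalization of the channel.

\emph{Part 1).} Let $X_j=A\chi_j$, where the $\chi_j$ are independent Bernoulli$(p)$ variables and $pA^2=P$. Random coding achieves the rates $I(X_i;Y_i)$. By \eqref{eq:split},
\[
\mathrm{Re}\,Y_i-pA\sum_j\mathrm{Re}\,e_{ij}\equiv dA\chi_i+\zeta_i\pmod{\sqrt a\,A},\qquad
\zeta_i=\mathrm{Re}\,Z_i+A\sum_j(\chi_j-p)\,\mathrm{Re}\,e_{ij}.
\]
The variable $\zeta_i$ is centered and independent of $\chi_i$. Its variance is at most a common value $w=(1+o(1))(1+K\sigma^2P)/2$.

Fix $\epsilon\in(0,1)$. Put $\hat\chi_i=1$ if the left side of the congruence is at distance more than $x=(1-\epsilon)|d|A$ from $\sqrt a\,A\mathbb Z$, and $\hat\chi_i=0$ otherwise. The point $dA$ is at distance $|d|A$ from this lattice. Therefore
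\begin{equation}
\label{eq:errors}
\Pr(\hat\chi_i=0|\chi_i=1)\le\frac{w}{\epsilon^2d^2A^2},\qquad \Pr(\hat\chi_i=1|\chi_i=0)\le\Pr(|\zeta_i|>x).
\end{equation}
Choose $p\to0$ so that
\[
p\log\frac1p=(1-\epsilon)^2\frac{d^2P}{1+K\sigma^2P}.
\]
Then $x^2/(2w)=(1+o(1))\log(1/p)$, and the first probability in \eqref{eq:errors} tends to zero.

Let $\mu=A\max_j|e_{ij}|$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ gives $\E e^{\theta\zeta_i}\le\exp(\theta^2we^{|\theta|\mu}/2)$. Take $\theta=\pm x/w$. Since $\log(1/p)=O(\log K)$, we have $|\theta|\mu=O(\sigma\log^{3/2}K)\to0$. The Chernoff bound gives $\Pr(|\zeta_i|>x)\le p^{1-o(1)}$, and hence $\Pr(\hat\chi_i=1)\le p^{1-o(1)}$. Keeping only the divergence associated with $\chi_i=1$,
\[
I(X_i;Y_i)\ge I(\chi_i;\hat\chi_i)\ge p\Big(\Pr(\hat\chi_i=1|\chi_i=1)\log\frac1{\Pr(\hat\chi_i=1)}-\log2\Big)\ge(1-o(1))\,p\log\frac1p .
\]
Thus $\sigma^2C_{sum}\ge(1-\epsilon)^2d^2-o(1)$, and $\epsilon$ is arbitrary.

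\emph{Part 2).} At receiver $i$, let $\mathbf a_1$ have entry $b$ in position $i$ and entry $1$ elsewhere. Let $\mathbf a_2$ be the $i$th unit vector, so that the second combination is the intended message. In \eqref{eq:cf} take $\alpha_1=1/\sqrt a$ and $\beta=-\alpha_2\sqrt a$, and minimize over $\alpha_2$. With $\kappa_i=\sum_j|e_{ij}|^2$, this gives
\[
\frac P{\nu_1}=\frac{aP}{1+\kappa_iP+d^2P},\qquad \frac P{\nu_2}=1+\frac{d^2P}{1+\kappa_iP}.
\]
We have $\kappa_i\to\kappa$ uniformly in $i$. By the assumed inequality, the limit of the first ratio is at least the limit of the second.

\emph{Part 3).} Suppose that $K\sigma^2\to\infty$. Along a subsequence with $\sigma\to0$, Theorem~\ref{thm:upper} gives $C_{sum}/K\to0$. Along a subsequence with $\sigma$ bounded below, the density of $\sqrt a+e_{ij}$ is bounded below uniformly on the unit disc. Theorem~\ref{thm:random}, with power $\max\{P,1\}$, then gives the same conclusion. Every subsequence has a further subsequence of one of these two kinds.

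Conversely, suppose that $K\sigma^2$ is bounded along a subsequence. Use the scheme of part 1) with $\epsilon=1/2$ and a fixed $p$. Then $w$ is bounded. If $p$ is small enough, Chebyshev's inequality makes both probabilities in \eqref{eq:errors} at most $1/4$. Hence $I(\chi_i;\hat\chi_i)$ is bounded away from zero, and so is $C_{sum}/K$.
\end{proof}

In the range of part 1), the sum capacity is to first order independent of both the power and the number of users. It is determined by the accuracy with which the cross gains agree.

Part 2) covers both strong and weak interference. For $a=9$, $P=1$ and $\kappa=1$, the capacity per user tends to $\log(3/2)$, whereas it is $\log2$ without mismatch~\cite{SJVJ}. For $a=0.81$, $P=100$ and $\kappa=0.01$, it also tends to $\log(3/2)$.

\section{Concluding remarks}
\label{sec:con}
We have shown that interference from many individually weak transmitters can be treated as Gaussian noise at a vanishing cost per user, even when its total power is large. This also constrains networks whose typical links are strong. With Rayleigh gains, the weakest links alone force the capacity per user to decay polynomially. In the symmetric IC, the deviations from symmetry act as weak links, and the linear growth given by alignment survives only if they are of order $K^{-1/2}$ or smaller.

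These results do not show that TDMA is close to optimal for random constant gains. For unit direct gains and fixed power, TDMA achieves a sum rate of order $\log K$, and the true order between this and the bound of Theorem~\ref{thm:random} is open. We do not expect the exponents $10/11$ and $8/9$ to be sharp. Theorem~\ref{thm:random} needs gains near zero, so it does not cover unit gains with uniform random phases, and it gives no saving when $P$ is of order $K^{1/4}$ or larger. Finally, $\mathcal R_{IAN}$ involves covariance matrices of unbounded size, and it would be useful to know when power control and time sharing alone suffice in Theorem~\ref{thm:gap}.

\end{document}
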